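\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\hG}{\hat G}
\newcommand{\bG}{\bar G}

\title{Convergence Rates and Efficiency of the Band-limited Maximum Likelihood Density Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The band-limited maximum likelihood (BLML) estimator of Agarwal, Chen and Sarma fits a probability density function (pdf) $f=g^2$ on $\R^d$ with $g$ band-limited. It is known to be consistent for strictly positive $f$. Its positive-orthant version, \texttt{BLMLTrivial}, has been conjectured to have mean integrated squared error (MISE) $O(1/n)$ when such an $f$ has $2+\delta$ moments. Here consistency is proved for every pdf in the model, with finite-sample bounds. The conjecture is shown to be false in every dimension: under $p$ moments, the worst-case exponent of $n$ exceeds $-1$ by an amount of exact order $1/(p+d)$. The rate $1/n$ is proved on the line for regular tails. For stretched-exponential tails the estimator is also asymptotically normal and efficient, and $n\,\MISE\to f_c-\int f^2$, where $f_c$ is the cut-off frequency. A low-pass filtered version is efficient in every dimension under a polynomial tail condition.
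\end{abstract}

\noindent\textbf{Keywords:} density estimation $|$ band limited $|$ maximum likelihood $|$ parametric rate $|$ efficiency

\section*{Significance Statement}
Simulations suggest that maximizing the likelihood over squares of band-limited functions is as accurate as parametric estimation. This study gives conditions under which that is true and finds the exact limiting error. It also shows that positivity and finite moments are not enough: sparse observations far out in the tails can reinforce one another and spoil the estimate near the centre.

\bigskip
A pdf with compactly supported Fourier transform can be estimated with MISE of order $1/n$. The sinc kernel density estimator (KDE) achieves this \cite{Davis}, and Ibragimov and Khas'minskii found the exact minimax constant \cite{IK}. However, the sinc KDE takes negative values. Non-negative estimates can be obtained by fitting the square root of the pdf. For Good's penalized estimator of this kind, rates were proved by Eggermont and LaRiccia \cite{EL} through a comparison with a positive kernel.

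Agarwal, Chen and Sarma \cite{ACS15,ACS17} maximize the unpenalized likelihood over squares of band-limited functions. They derive the form of the maximizer and show consistency for strictly positive pdfs. They observe the rate $1/n$ numerically, and leave its proof, asymptotic normality and efficiency open. Recently, Agarwal and Agarwal \cite{AA} measured this rate in up to eight dimensions and explained it heuristically by counting effective parameters. In their Appendix B they conjecture it for the positive-orthant estimator, assuming that $g$ has no zeros and $\int|x|^{2+\delta}f<\infty$. No convergence rate appears to have been proved.

This paper removes the positivity assumption from the consistency theorem, proves rates and efficiency, and disproves the conjecture of \cite{AA}. The proofs are collected in the supporting information (SI).

\section*{The BLML Estimator}
Rescale each coordinate so that its cut-off frequency is one. Let $\Omega=[-\frac12,\frac12]^d$, and let $\V$ be the space of real $h\in L^2(\R^d)$ whose spectrum, the support of $\mathcal Fh(u)=\int h(x)e^{-2\pi\mathrm i u\cdot x}dx$, lies in $\Omega$. Write $\|\cdot\|$ for the $L^2$ norm. The reproducing kernel of $\V$ is
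\[
K_y(x)=K(x-y),\qquad K(x)=\prod_{j=1}^d\frac{\sin\pi x_j}{\pi x_j}.
\]
As in \cite{ACS17,AA}, the samples $X_1,\dots,X_n$ are independent with pdf $f=g^2$, where $g\in\V$ and $\|g\|=1$.

The \emph{BLML estimator} is $f^\star=(g^\star)^2$, where $g^\star$ is a measurable maximizer of $\prod_ih(X_i)^2$ over the unit sphere of $\V$. The \texttt{BLMLTrivial} estimator is $\hat f=\hat g^2$, where $\hat g$ is the unique maximizer subject to $h(X_i)>0$ for all $i$. It is the version used for large samples, and it satisfies \cite[Theorem 1]{ACS15}
\begin{equation}\label{score}
\hat g=\frac1n\sum_{i=1}^n\frac{K_{X_i}}{\hat g(X_i)}.
\end{equation}

\subsection*{Consistency Without Positivity}
The effective number of parameters at sample size $n$ is
\[
D_n=\int\min\{1,nf(x)\}\,dx .
\]
By dominated convergence, $D_n/n\to0$ for every pdf.

\begin{theorem}\label{t1}
(a) There is an absolute constant $C$ such that, for every $g$ and $n$,
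\[
\E\big\|\sqrt{f^\star}-\sqrt f\big\|^2\le C\sqrt{D_n/n}.
\]
Hence $f^\star$ is consistent in $L^1$ and $L^2$, whatever the zeros, signs and tails of $g$.

(b) If $g\ge0$, then $\E\|\hat g-g\|^2\le3D_n/n$ and $\E\|\hat f-f\|^2\le12D_n/n$.
\end{theorem}

\subsection*{Convergence Rate}
Since $D_n\to\infty$, Theorem \ref{t1} cannot give the rate $1/n$. That rate requires using the distance between the centre of the pdf and the region where data are sparse. Put
\[
w(x)=\prod_{j=1}^d(1+|x_j|),\qquad R_n=\inf_x\ w(x)\max\{1,\sqrt{nf(x)}\}.
\]

\begin{theorem}\label{t2}
If $g\ge0$, then for every $n$,
\[
\E\|\hat f-f\|^2\le\frac{C_d}{n}\Big(\frac{D_n}{R_n}\Big)^2\int w^2f .
\]
\end{theorem}

\subsection*{Asymptotic Normality and Efficiency}
Let $\chi_n\in\V$ be a flat-top kernel (cf.\ \cite{PR}). Specifically, $\mathcal F\chi_n$ is smooth and even, takes values in $[0,1]$, equals one on $(1-1/\log n)\Omega$, and has $k$th derivatives $O(\log^kn)$ for each $k$. The \emph{filtered estimator} is the pdf $\tilde f=(\chi_n*\hat g)^2/\|\chi_n*\hat g\|^2$. Define
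\[
\psi(y)=\frac{g\,K_y}{g(y)}-f\ \in L^2(\R^d).
\]

\begin{theorem}\label{t3}
Let $g>0$, and consider either of the following cases.
\begin{itemize}
\item[(a)] $f_n=\hat f$, $d=1$, and $-\log f(x)\sim a|x|^\alpha$ as $|x|\to\infty$, for some $a,\alpha>0$.
\item[(b)] $f_n=\tilde f$, $d$ is arbitrary, and the spectrum of $g$ lies in the interior of $\Omega$. Also $g(x)\le C(1+|x-y|)^kg(y)$ for some $C,k$ and all $x,y$, and $D_n=O(n^{\kappa})$ for some $\kappa<1/3$.
\end{itemize}
Then
\[
\E\Big\|\sqrt n(f_n-f)-\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)\Big\|^2\to0 .
\]
Consequently, $\sqrt n(f_n-f)$ converges in law in $L^2$ to a centred Gaussian element, and $n\,\E\|f_n-f\|^2\to1-\|f\|^2$. Moreover, $\psi$ is the efficient influence function for $f$ in the model $\{h^2:h\in\V,\ \|h\|=1\}$.
\end{theorem}

For general cut-off frequencies $f_{c1},\dots,f_{cd}$, the limit rescales to $\prod_jf_{cj}-\|f\|^2$.

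\subsection*{Failure of the Parametric Rate}
The tail conditions cannot be replaced by finiteness of a moment.

\begin{theorem}\label{t4}
For each $d\ge1$ there is $c_d>0$ with the following property. For every $p>0$ there is a strictly positive $g$, with spectrum in $\frac34\Omega$ and $\int|x|^pf<\infty$, such that
\[
\Pr\big(\|\hat f-f\|^2\ge n^{-1+c_d/(p+d)}\big)\to1
\]
along a sequence of sample sizes tending to infinity.
\end{theorem}

\noindent\textit{Proofs of Theorems 1--4:} These are given in SI, in this order.

\section*{Results}
The theorems are now applied to classes of pdfs with $g\ge0$, and the limiting error is compared with that of the sinc KDE.

\subsection*{\texttt{BLMLTrivial} Under a Moment Condition}
If $\int|x|^pf<\infty$, then $D_n\le C(t^d+nt^{-p})$ for every $t>0$. Hence $D_n=O(n^{d/(p+d)})$, and Theorem \ref{t1} gives
\[
\MISE=O\big(n^{-1+d/(p+d)}\big).
\]
By Theorem \ref{t4}, this loss in the exponent is sharp up to a factor depending only on $d$. Taking $p=2+\delta$ disproves the conjecture of \cite{AA}, even with an assumed cut-off strictly above the true one.

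\subsection*{\texttt{BLMLTrivial} on Pdfs with Regular Tails}
\begin{corollary}
Suppose $f(x)\asymp\theta(w(x))$, where $\theta$ is positive and continuous and $t^r\theta(t)$ is nonincreasing for some $r>3$. Then $\E\|\hat f-f\|^2=O(n^{-1}\log^{2d-2}n)$. In particular, the MISE is $O(1/n)$ on the line.
\end{corollary}
\begin{proof}
For large $n$, define $t_n=O(n^{1/r})$ by $n\theta(t_n)=1$. Then $nf\ge c(t_n/w)^r$ where $w\le t_n$, and $nf\le C(t_n/w)^r$ elsewhere. Since $|\{w\le t\}|\asymp t\log^{d-1}t$ for $t\ge2$, it follows that $R_n\ge ct_n$ and $D_n\le Ct_n\log^{d-1}t_n$. Finally $\int w^2f<\infty$, so Theorem \ref{t2} applies.
\end{proof}

An example with $\theta(t)=t^{-4}$ is $g(x)\propto K(x/2)^2+K((x-1)/2)^2$ on the line, or any tensor power of it. After any dilation that narrows the spectrum, these examples also satisfy Theorem \ref{t3}(b). Examples for Theorem \ref{t3}(a) exist for each $\alpha\in(0,1)$. Indeed, by \cite{Ingham} there is a nonzero $\rho\ge0$ in $\V$ with $\int\rho(x)e^{|x|^\alpha}dx<\infty$, and then $\rho*e^{-|x|^\alpha}\asymp e^{-|x|^\alpha}$.

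\subsection*{BLML Versus the Sinc KDE}
The sinc KDE for the same model uses the kernel $2^dK(2x)$. It is unbiased, with $n\,\MISE=2^d-\|f\|^2$. Under Theorem \ref{t3}, the ratio of the two errors therefore tends to
\[
\frac{1-\|f\|^2}{2^d-\|f\|^2}<2^{-d}.
\]
A ratio of about $2^{-d}$ was observed numerically in \cite{AA}.

\section*{Discussion}
\subsection*{Why the Tails Matter}
Where data are sparse, the weights in \eqref{score} respond nonlinearly to the surrounding fit. A ripple in the tail of $f$ then produces a wave at the edge of the band, and the slowly decaying kernel carries this wave inwards. In Theorem \ref{t4}, each of order $\log n$ spatial scales amplifies the wave by a fixed factor. The filter $\chi_n$ removes the edge of the band. The exponent $c_d$ obtained here is small and the example is specially built, so there is no conflict with the simulations in \cite{ACS15,AA}.

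\subsection*{Remaining Questions}
For the maximizer over all orthants, only Theorem \ref{t1}(a) is proved. The effect of binning, as in \texttt{BLMLQuick}, is not studied. The best $c_d$ is not determined, nor whether the logarithms in the Corollary are needed for $d\ge2$.

\begin{thebibliography}{11}\small
\bibitem{Davis} Davis KB (1977) Mean integrated square error properties of density estimates. \emph{Ann Statist} 5:530--535.
\bibitem{IK} Ibragimov IA, Khas'minskii RZ (1983) Estimation of distribution density belonging to a class of entire functions. \emph{Theory Probab Appl} 27:551--562.
\bibitem{EL} Eggermont PPB, LaRiccia VN (1999) Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. \emph{Ann Statist} 27:1600--1615.
\bibitem{ACS15} Agarwal R, Chen Z, Sarma SV (2015) Nonparametric estimation of band-limited probability density functions. arXiv:1503.06236.
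\bibitem{ACS17} Agarwal R, Chen Z, Sarma SV (2017) A novel nonparametric maximum likelihood estimator for probability density functions. \emph{IEEE Trans Pattern Anal Mach Intell} 39:1294--1308.
\bibitem{AA} Agarwal R, Agarwal A (2026) Taking band-limited maximum likelihood to high dimensions: linear memory, the parametric rate, and a self-tuning cut-off. arXiv:2611.19011.
\bibitem{PR} Politis DN, Romano JP (1999) Multivariate density estimation with general flat-top kernels of infinite order. \emph{J Multivariate Anal} 68:1--25.
\bibitem{Ingham} Ingham AE (1934) A note on Fourier transforms. \emph{J London Math Soc} 9:29--32.
\bibitem{Pin} Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann Probab} 22:1679--1706.
\bibitem{LT} Ledoux M, Talagrand M (1991) \emph{Probability in Banach Spaces} (Springer).
\bibitem{vdV} van der Vaart AW (1998) \emph{Asymptotic Statistics} (Cambridge Univ Press), Chapter 25.
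\end{thebibliography}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{SI\arabic{equation}}
\section*{Supporting Information}
\subsection*{Preliminaries and Notation}
Constants $C,c>0$ may change from line to line. They depend only on $d$, except in the proof of Theorem \ref{t3} and where indicated. For a random variable $Y$, the notation $Y\preceq a$ means $(\E|Y|^q)^{1/q}\le C_qa$ for every $q\ge1$. By H\"older's inequality, such bounds can be multiplied. Rosenthal's inequality \cite{Pin} is used in the following form: independent centred elements $Y_i$ of a Hilbert space with $\|Y_i\|\le b$ satisfy $\|\sum Y_i\|\preceq(\sum\E\|Y_i\|^2)^{1/2}+b$.

Rescale, and split $\R^d$ into a bulk $B$ and a tail $T$:
\begin{gather*}
G=\sqrt n\,g,\qquad \bG=\max(|G|,1),\qquad B=\{|G|\ge1\},\qquad T=B^c,\qquad \tau_n=\int_TG^2,\\
N=\sum_i\delta_{X_i},\qquad \xi=\frac{1_B}{G}\,(N-G^2dx).
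\end{gather*}
Then $\E N=G^2dx$ and $D_n=|B|+\tau_n$. A subscript $i$ on a function denotes its value at $X_i$, and $\sum_I$ runs over the $i$ with $X_i\in I$.

For a finite measure or $L^2$ function $\lambda$, put $P\lambda=K*\lambda$. Then $\langle P\lambda,h\rangle=\int h\,d\lambda$ for $h\in\V$. A \emph{cell} is a cube $J=z+[0,1)^d$ with $z\in\mathbb Z^d$, and $[\lambda]^2=\sum_J|\lambda|(J)^2$. Four standard properties are needed.

\begin{itemize}
\item[(P1)] For $h\in\V$, $\|h\|_\infty\le\|h\|$ and $\|h\|_{H^d}\le C\|h\|$. For $h$ in the Sobolev space $H^d$, $\sum_J\sup_J|h|^2\le C\|h\|_{H^d}^2$.
\item[(P2)] For finite complex measures, $\|P\lambda\|\le C[\lambda]$. If $\lambda\ge0$, also $[\lambda]\le C\|P\lambda\|$.
\item[(P3)] For bounded deterministic $v$, both $\int v\,d\xi$ and $\|P(v\xi)\|$ have second moment at most $\int_Bv^2$, and both are $\preceq\|v1_B\|+\|v1_B\|_\infty$.
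\item[(P4)] If $G\ge\Lambda>0$ on a set $I$, there is a random $\Theta$ with $\E\Theta^2\le|I|/\Lambda^2$ such that $|\sum_Iu_iv_i/G_i^2-\int_Iuv|\le\Theta\|u\|\|v\|$ for all $u,v\in\V$.
\end{itemize}

(P1) follows from $\|K_y\|=1$, Plancherel's theorem and Sobolev embedding on a cube. It implies $f\le1$, and hence $1\le D_n\le n$. The first part of (P2) is dual to (P1). For the second part, use the Fej\'er kernel $\phi=K(\cdot/2)^2\in\V$. It is non-negative and integrable, with $\phi(0)=1$ and $\phi\ge c$ on $[-1,1]^d$. Thus $[\lambda]\le C\|\phi*\lambda\|=C\|\phi*P\lambda\|\le C\|P\lambda\|$. (P3) is a variance computation together with Rosenthal's inequality. In (P4), take for $\Theta$ the Hilbert--Schmidt norm of the centred sum of the operators $1_I(X_i)K_{X_i}\otimes K_{X_i}/G_i^2$.

\section*{Proof of Theorem 1}
\subsection*{The Global Maximizer}
Optimizing over the scale of $h$ shows that $G^\star=\sqrt ng^\star$ maximizes $\Phi(h)=\sum_i\log|h_i|-\frac12\|h\|^2$ over $\V$. It will be compared with a random competitor.

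For a standard normal $\gamma$, any real $a$ and any $\sigma>0$,
\begin{equation}\label{gauss}
\E\log|a+\sigma\gamma|\ge\log\sigma-C,\qquad \E\log|1+\sigma\gamma|\ge-C\sigma^2 .
\end{equation}
The first bound holds because $\gamma$ has a bounded density, and it implies the second for $\sigma\ge1$. For $\sigma<1$, write the second expectation as $\frac12\E\log|1-\sigma^2\gamma^2|$. On $|u|\le\frac12$ one has $\log(1-u^2)\ge-2u^2$. On $|u|>\frac12$ the density of $\sigma\gamma$ is at most $C\sigma^2$, and the negative part of $\log|1-u^2|$ is integrable. This proves \eqref{gauss}.

Take $h=G+\sum_T\gamma_iK_{X_i}$ with independent standard normal $\gamma_i$. Given the data, $h(x)$ has variance $\sigma^2(x)=\sum_TK(x-X_i)^2$, which is at least one at every sample in $T$. Also $\|h\|^2$ has conditional mean $n+N(T)$. Averaging $\Phi(G^\star)\ge\Phi(h)$ and using \eqref{gauss} gives
\[
\sum_i\log\frac{|G^\star_i|}{\bG_i}\ge-Y,\qquad Y=C\Big(N(T)+\sum_B\frac{\sigma_i^2}{G_i^2}\Big).
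\]
Since $\int K^2=1$, one has $\E Y\le C\tau_n$.

For $h\in\V$ with $\|h\|^2=n$, put $\Delta_h=|h|-|G|$. The inequalities $\log u\le u-1$ and $\bG\ge|G|$ give $\sum_i\Delta_{G^\star}(X_i)/\bG_i\ge-Y$. For fixed $h$, the sum $\sum_i\Delta_h(X_i)/\bG_i$ has mean
\[
\int\Delta_h|G|-\int_T\Delta_h|G|(1-|G|)\le-\tfrac12\|\Delta_h\|^2+2\sqrt{n\tau_n}.
\]
By symmetrization and the contraction principle \cite{LT}, the expected supremum over $h$ of the centred sum is at most
\[
2\,\E\sup_h\sum_i\frac{\varepsilon_ih_i}{\bG_i}=2\sqrt n\,\E\Big\|\sum_i\frac{\varepsilon_iK_{X_i}}{\bG_i}\Big\|\le2\sqrt{nD_n},
\]
where the $\varepsilon_i$ are independent random signs. Hence $\E\|\Delta_{G^\star}\|^2\le C\sqrt{nD_n}$, with $C$ absolute. Both $\|f^\star-f\|_1$ and $\|f^\star-f\|$ are at most $2\|\sqrt{f^\star}-\sqrt f\|$. This proves (a).

\subsection*{The Positive-orthant Maximizer}
From now on $g\ge0$. Put
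\[
\hG=\sqrt n\,\hat g,\quad U=\hG-G,\quad \mu=N/\hG,\quad \zeta=P\xi-P(G1_T),\quad S=\sum_B\frac{U_i^2}{G_i\hG_i}.
\]
The measure $\mu$ is positive, and \eqref{score} says that $\hG=P\mu$. Substituting $1/\hG=1/G-U/(G\hG)$ at the samples in $B$ gives
\begin{equation}\label{main}
U=\zeta+P(1_T\mu)-\sum_B\frac{U_i}{G_i\hG_i}K_{X_i}.
\end{equation}

\begin{lemma}\label{l1}
$\E\|U\|^2\le3D_n$ and $\|U\|^2+S\preceq D_n$. If $D_n\le n/2$, then $\mu(T)\preceq\sqrt{D_n(1+\tau_n)}$.
\end{lemma}
\begin{proof}
Take the inner product of \eqref{main} with $U$. Since $U_i/\hG_i\le1$, this gives $\|U\|^2+S\le\langle\zeta,U\rangle+N(T)$. Therefore
\[
\|U\|^2+2S\le\|\zeta\|^2+2N(T).
\]
By (P3), $\E\|\zeta\|^2\le|B|+\tau_n=D_n$ and $\|\zeta\|\preceq\sqrt{D_n}$. Also $\E N(T)=\tau_n$ and $N(T)\preceq1+\tau_n$. The first two claims follow.

Next let $Q=\phi*(1_TN)\in\V$. Then $Q\ge0$, and $Q\ge1$ at the samples in $T$. Its mean $\phi*(G^21_T)$ has norm at most $C\sqrt{\tau_n}$, so Rosenthal's inequality gives $\|Q\|\preceq\sqrt{1+\tau_n}$. Take the inner product of \eqref{main} with $Q$, and discard the terms with $U_i<0$. In the remaining terms $\hG_i\ge G_i$, so
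\[
\mu(T)\le\langle Q,U-\zeta\rangle+\sum_B\frac{Q_iU_i}{G_i\hG_i}\le\|Q\|\,\|U-\zeta\|+\Big(S\sum_B\frac{Q_i^2}{G_i^2}\Big)^{1/2}.
\]
Condition on which samples lie in $T$ and on their positions. The other samples are then independent with pdf at most $2f1_B$, because $\tau_n\le n/2$. Thus, if $Q\ne0$, the variable $\|Q\|^{-2}\sum_BQ_i^2/G_i^2$ is a sum of independent $[0,1]$-valued variables with total mean at most $2$. It is therefore $\preceq1$, which proves the last claim.
\end{proof}

Since $|\hat g+g|\le2$ by (P1), the first claim proves Theorem \ref{t1}(b). \qed

\section*{Proof of Theorem 2}
\begin{lemma}\label{l2}
For $v\in\V$, let $r(v)=2\langle v,U\rangle-\int v\,d\xi$. Then
\begin{equation}\label{rem}
r(v)=\int_Tv\,(U-G)+\int_Tv\,d\mu-\big\langle U,P(v\xi/G)\big\rangle+\sum_B\frac{v_i}{G_i}\,\frac{U_i^2}{G_i\hG_i}.
\end{equation}
If $v$ is deterministic and $D_n\le n/2$, then $r(v)\preceq\sqrt{D_n}\,\|v/\bG\|+D_n\|v/\bG\|_\infty$.
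\end{lemma}
\begin{proof}
Take the inner product of \eqref{main} with $v$, and substitute
\[
\frac{U}{G\hG}=\frac U{G^2}-\frac{U^2}{G^2\hG},\qquad
\sum_B\frac{v_iU_i}{G_i^2}=\langle v,U\rangle-\int_TvU+\int\frac{vU}{G}\,d\xi .
\]
This gives \eqref{rem}. Its four terms are bounded by the Cauchy--Schwarz inequality, Lemma \ref{l1} and (P3).
\end{proof}

Note that $1\le R_n\le\bG(0)\le\sqrt n$. If $D_n>n/2$, the theorem follows from $n\|\hat f-f\|^2\le2n\le8(D_n/R_n)^2$. So assume $D_n\le n/2$.

The set $\{w<R_n\}$ lies in $B$, and $D_n\ge1$. Hence $D_n\ge cR_n\log^{d-1}(2R_n)$, and
\[
\int\max(w,R_n)^{-2}\le CR_n^{-1}\log^{d-1}(2R_n)\le CD_n/R_n^2 .
\]
Also $|K(x-y)|\le C/w(x-y)\le Cw(x)/w(y)$, so $|K_x|/\bG\le Cw(x)/\max(w,R_n)$. Lemma \ref{l2} now gives
\begin{equation}\label{point}
2U(x)=P\xi(x)+r(K_x),\qquad r(K_x)\preceq w(x)D_n/R_n .
\end{equation}
By (P3), $\E\,P\xi(x)^2\le1$. Since $D_n/R_n\ge c$, it follows that $\E\|gU\|^2\le C(D_n/R_n)^2\int w^2f$. Finally,
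\begin{equation}\label{square}
\sqrt n(\hat f-f)=2gU+U^2/\sqrt n,\qquad \|U^2\|\le\|U\|^2\preceq D_n,
\end{equation}
and $D_n/\sqrt n\le D_n/R_n$. \qed

\section*{Proof of Theorem 3}
\subsection*{The Linear Term}
Let $V_n(x)=\int K_x\,G^{-1}(dN-G^2dy)$, so that $gV_n=n^{-1/2}\sum_i\psi(X_i)$. The sets $T$ decrease to the empty set as $n\to\infty$. By dominated convergence,
\begin{equation}\label{lin}
\E\|g(V_n-P\xi)\|^2\le\int f(x)\int_TK(x-y)^2\,dy\,dx\to0 .
\end{equation}
Moreover $\E\psi(X_1)=0$ and $\E\|\psi(X_1)\|^2=\int f(1-f)=1-\|f\|^2$. Thus the Gaussian limit and the limit of the MISE follow from the expansion and the central limit theorem in Hilbert space.

For efficiency, take $h\in\V$ with $h\perp g$. Since $g>0$, dominated convergence gives $(|g+sh|-g)/s\to h$ in $L^2$ as $s\to0$. So the path $(g+sh)^2/\|g+sh\|^2$ is differentiable in quadratic mean, with score $2h/g$ and derivative $2gh$. For $\varphi\in L^2$,
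\[
\langle\varphi,\psi(y)\rangle=\frac{P(\varphi g)(y)-\langle\varphi,f\rangle g(y)}{g(y)} .
\]
The numerator lies in $\V$ and is orthogonal to $g$, so this function is itself one of the scores. Its covariance with $2h/g$ is $\langle\varphi,2gh\rangle$. These two properties define the efficient influence function \cite{vdV}. It remains to prove the expansion.

\subsection*{Case (a)}
Put $t=(a^{-1}\log n)^{1/\alpha}$. For fixed $\eta\in(0,\frac14)$, let $I=\{|x|\le(1-\eta)t\}$ and $I_0=\{|x|\le(1-2\eta)t\}$. The hypothesis gives $G\ge n^{c(\eta)}$ on $I$ for large $n$, and $\int_{|x|>(1+\eta)t}G^2\to0$. As this holds for every $\eta$, for large $n$
\[
D_n\sim2t,\qquad R_n\ge t/2,\qquad \tau_n=o(t),\qquad |B\setminus I_0|\le7\eta t .
\]
In particular $N(T)$ and $\mu(T)$ are $o_P(t)$, by Lemma \ref{l1}.

It suffices to show that $r(K_x)\to0$ in probability for each $x$. Indeed, $r(K_x)\preceq w(x)$ by \eqref{point}, so uniform integrability and dominated convergence then give $\E\int f(x)r(K_x)^2dx\to0$. The expansion follows from \eqref{point}--\eqref{lin}.

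The main step is to show that little of the error lies outside $I$. Let $Z=\frac12P(1_{I_0}\xi)$ and $\zeta_1=\zeta-2Z$. By (P3), for large $n$,
\[
\E\|Z\|^2\le t,\qquad \E\|\zeta_1\|^2\le8\eta t,\qquad \E\int_{I^c}Z^2\le\int_{I_0}\int_{I^c}\frac{dx\,dy}{(x-y)^2}\le\frac C\eta .
\]
For $x\notin I$, (P3) also gives $Z(x),Z'(x)\preceq\operatorname{dist}(x,I_0)^{-1/2}$. Hence $\E\int_{I^c}(Z^4+Z'^4)\to0$, and Sobolev embedding gives $\sup_{I^c}|Z|=o_P(1)$.

Take the inner product of \eqref{main} with $U-Z$. Using $\int_TU\,d\mu\le N(T)$,
\begin{equation}\label{test}
\langle U-Z,U-2Z\rangle+\sum_B\frac{(U_i-Z_i)U_i}{G_i\hG_i}\le\|U-Z\|\,\|\zeta_1\|+o_P(t).
\end{equation}
On $I$, $\hG/G=1+O_P(\sqrt t\,n^{-c(\eta)})$ uniformly. So by (P4), the samples in $I$ contribute $\int_I(U-Z)U+o_P(1)$ to the sum. For the other samples, separating the cases $\hG_i\ge G_i/2$ and $\hG_i<G_i/2$ shows that
\[
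\sum_B\frac{|U_i|}{G_i\hG_i}\le2S+\sum_BG_i^{-2}=O_P(t).
\]
Hence they contribute $S_1+o_P(t)$, where $S_1$ is the part of $S$ coming from $B\setminus I$. The left side of \eqref{test} is therefore $2\int_I(U-Z)^2+\int_{I^c}U^2+S_1+o_P(t)$. Consequently
\[
\frac1t\Big(\int_{I^c}U^2+S_1\Big)\le\Xi+o_P(1),\qquad \Xi=\frac{\|U-Z\|\,\|\zeta_1\|}{t},\qquad \E\Xi\le C\sqrt\eta,
\]
with $C$ independent of $\eta$.

Now fix $x$ and take $v=K_x$ in \eqref{rem}. For large $n$, $T\subset I^c$, $\sup_{I^c}|K_x|\le C/t$ and $\int_{I^c}K_x^2\le C/t$. In absolute value, the first term is at most $C\sqrt\Xi+o_P(1)$, the second is $o_P(1)$, and the fourth is at most $C\Xi+o_P(1)$. By (P3), the third has mean absolute value at most $(3D_n\int_BK_x^2/G^2)^{1/2}\le C\sqrt\eta+o(1)$. Since $\eta$ is arbitrary, $r(K_x)\to0$ in probability.

\subsection*{Case (b)}
Take $k$ to be an integer. For large $n$, $\chi_n*g=g$. With $\tilde U=\chi_n*U$ and $v_x=\chi_n(x-\cdot)$,
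\[
\sqrt n\big((\chi_n*\hat g)^2-f\big)=2g\tilde U+\tilde U^2/\sqrt n,\qquad 2\tilde U(x)=\int v_x\,d\xi+r(v_x).
\]
Here $\|\tilde U^2\|/\sqrt n\preceq D_n/\sqrt n\to0$. By (P3), $\E(\int v_x\,d\xi-P\xi(x))^2\le\|\chi_n-K\|^2\to0$, uniformly in $x$.

Integration by parts gives $|\chi_n(z)|\le C(\log n)^{k+d}(1+|z|)^{-k-d}$. With the hypothesis on $g$, this yields
\[
|v_x(y)|/\bG(y)\le C(\log n)^{k+d}(1+|x-y|)^{-d}/\bG(x).
\]
Since $\int f/\bG^2=D_n/n$, Lemma \ref{l2} gives
\[
\E\int f(x)r(v_x)^2dx\le C(\log n)^{2k+2d}D_n^3/n\to0 .
\]
Finally, $\mathcal F\chi_n=1$ on the spectrum of $g$, so $0\le1-\|\chi_n*\hat g\|^2\le\|\hat g-g\|^2$. Normalization therefore changes $(\chi_n*\hat g)^2$ by at most $\|U\|^2/n\preceq D_n/n=o(n^{-1/2})$ in $L^2$. Together with \eqref{lin}, this proves the expansion. \qed

\section*{Proof of Theorem 4}
\subsection*{A Bound for Isolated Points}
\begin{lemma}\label{l3}
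Let $t\ge1$, and let $\lambda=\sum_iz_i\delta_{y_i}$ be a finite sum with $z_i>0$. Call $y_i$ isolated if $|y_i-y_{i'}|_\infty>t$ for all $i'\ne i$. Then $F_i=\sum_{i'\ne i}z_{i'}K(y_i-y_{i'})$ satisfies $\sum_{\mathrm{isolated}}F_i^2\le Ct^{-1}[\lambda]^2$.
\end{lemma}
\begin{proof}
Fix a smooth even $\vartheta$ supported in $(-1,1)^d$ with $\vartheta(0)=1$. Put $K^t=K\cdot(1-\vartheta(\cdot/t))$. Then $F_i=(K^t*\lambda)(y_i)$ at isolated points. Since $\mathcal FK^t=1_\Omega-1_\Omega*t^d(\mathcal F\vartheta)(t\,\cdot)$ and $\int\mathcal F\vartheta=1$,
\[
|\mathcal FK^t(u)|\le C\big(1+t\operatorname{dist}(u,\partial\Omega)\big)^{-2d-1}.
\]
Let $\alpha_i$ be real numbers indexed by the isolated points. The points $y_i/t$ lie in distinct cells. So by (P2), the integral of $|\sum\alpha_ie^{-2\pi\mathrm iu\cdot y_i}|^2$ over any axis-parallel cube of side $1/t$ is at most $Ct^{-d}\sum\alpha_i^2$. Summing over a grid of such cubes shows that $\Psi=\sum\alpha_iK^t(\cdot-y_i)$ satisfies
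\[
\|\Psi\|_{H^d}^2\le C\sum\alpha_i^2\int\frac{(1+|u|)^{2d}\,du}{(1+t\operatorname{dist}(u,\partial\Omega))^{4d+2}}\le\frac Ct\sum\alpha_i^2 .
\]
By (P1), $\sum\alpha_iF_i=\int\Psi\,d\lambda\le C\|\Psi\|_{H^d}[\lambda]$. Take $\alpha_i=F_i$.
\end{proof}

\subsection*{Construction of the Pdf}
Constants $\epsilon,\beta\in(0,1)$, depending only on $d$, will be fixed below. The constants $C,c,c_0$ do not depend on $\epsilon$ or $\beta$. Put
\[
s=p+d,\quad M=n^{1/(4s)},\quad L=M^{\beta/(4s)},\quad I=[-L,L]^d,\quad I^+=[-L-\sqrt L,L+\sqrt L]^d .
\]
Then $M^d\le n^{1/4}$ and $L^d\le L^s\le M^{1/4}\le n^{1/16}$. Let $k_0,\dots,k_1$ be the integers $k$ with $M^{3/4}\le4^k\le M$. For such $k$ and for $\sigma\in\{\pm1\}^d$, put
\[
Q_{k\sigma}=\{y:4^k\le\sigma_jy_j\le2\cdot4^k\ \forall j\},\qquad
\omega_\sigma(y)=\prod_j\Big(1+\cos\big(\tfrac\pi2\sigma_jy_j-\tfrac\pi4\big)\Big).
\]
The $k$th \emph{block} $W_k$ is the set of points within sup-distance $2^k$ of $\bigcup_\sigma Q_{k\sigma}$.

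Fix a Schwartz function $\rho\ge0$ with integral one and spectrum in $\frac14\Omega$. Define
\[
g_n^{\rm c}=L^{-s}\,\rho*1_I,\qquad g_n^{\rm t}=\sqrt{\epsilon/n}\,\sum_{k,\sigma}\omega_\sigma\cdot(\rho*1_{Q_{k\sigma}}).
\]
Both are Schwartz functions with spectrum in $\frac34\Omega$. Moreover $g_n^{\rm t}\ge0$, and $g_n^{\rm c}>0$ because the analytic function $\rho$ vanishes only on a null set. Their sum $g_n$ satisfies
\[
\int(1+|x|)^pg_n^2\le C_p(L^{-s}+M^s/n)\to0 .
\]

Choose $1=n_0<n_1<n_2<\cdots$ inductively so that, for $l\ge1$:
\begin{itemize}
\item $\|(1+|x|)^{p/2}g_{n_l}\|\le2^{-l-1}/n_{l-1}$;
\item outside the cube $I$ belonging to $n_l$, the function $\sqrt{n_l}\,(\rho/\|\rho\|+\sum_{1\le l'<l}g_{n_{l'}})$ has $L^2$ norm and supremum at most $1/l$.
\end{itemize}
The second condition can be met because $L$ is a positive power of $n$. Set $g=a\rho+\sum_{l\ge1}g_{n_l}$, with $a\in(0,1/\|\rho\|]$ chosen so that $\|g\|=1$. This $g$ is strictly positive and has the required spectrum and moment.

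From now on $n=n_l\to\infty$, and ``whp'' means with probability tending to one. Put $G^0=\sqrt n\,(a\rho+\sum_{1\le l'<l}g_{n_{l'}}+g_n^{\rm c})\in\V$. The following three functions tend to zero both in $L^2$ and uniformly:
\[
G-G^0-\sqrt ng_n^{\rm t}\ \text{ on }\R^d,\qquad G^0\ \text{ outside }I^+,\qquad \sqrt ng_n^{\rm t}\ \text{ outside the blocks}.
\]
Hence whp every sample lies in $I^+$ or in a block. Taking $\epsilon$ small, for large $n$
\begin{equation}\label{shape}
G^2\le C\epsilon<1\ \text{off }I^+,\qquad D_n\le CM^d,\qquad G\ge c\sqrt nL^{-s}\ge cn^{7/16}\ \text{on }I .
\end{equation}
In particular $I\subset B\subset I^+$.

\subsection*{Properties of the Samples in the Blocks}
Let $\mathbb T$ be the real span of the $2^d$ products $\prod_j\varphi_j(\pi x_j)$ with $\varphi_j\in\{\sin,\cos\}$. Write $|A|$ for the supremum norm of $A\in\mathbb T$. Let
\[
\Gamma(u)=\tfrac12\big(\sqrt{u^2+4}-u\big)
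\]
be the positive solution $z$ of $1/z=z+u$. It is $1$-Lipschitz and at most $1+|u|$. Put $v_k=\epsilon4^{kd}$, and define isolated samples in each block as in Lemma \ref{l3}, with $t=\epsilon^{-1/(2d)}$. Whp the following hold for all $k_0\le k\le k_1$.
\begin{itemize}
\item[(E1)] $N(W_k)\le Cv_k$.
\item[(E2)] At most $C\sqrt\epsilon\,v_k$ samples in $W_k$ are not isolated.
\item[(E3)] $\sum_{W_k}\Gamma(A(X_i))K(X_i)\ge c_0\epsilon(1+|A|)$ for every $A\in\mathbb T$.
\end{itemize}
It suffices to show that each fails for a given $k$ with probability $O_\epsilon(4^{-kd})$, since $k_0\to\infty$. By \eqref{shape}, $N(W_k)$ has mean at most $Cv_k$. The number of pairs in $W_k$ within sup-distance $t$ has mean at most $C\epsilon t^dv_k=C\sqrt\epsilon\,v_k$. Both counts have variance $O(4^{kd})$, because disjoint pairs of samples are independent. Chebyshev's inequality gives (E1) and (E2).

For (E3), put $\Gamma_A=(\Gamma\circ A)/(1+|A|)$. These functions have period $2$ in each coordinate, and they are uniformly bounded and uniformly Lipschitz. Since $|K|\le C4^{-kd}$ on $W_k$, the sum $\sum_{W_k}\Gamma_A(X_i)K(X_i)$ has variance $O(4^{-kd})$ for fixed $A$. Outside a part of $W_k$ of relative volume $O(2^{-k})$, one has $G=\sqrt\epsilon\,\omega_\sigma+o(1)$ on $Q_{k\sigma}$. So, with $\operatorname{Av}$ the average over $[0,4]^d$, the sum has mean
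\[
\epsilon\Big(\frac{\log2}\pi\Big)^d\operatorname{Av}\Big[\Gamma_A\prod_j\sin\pi y_j\ \sum_\sigma\sigma_1\cdots\sigma_d\,\omega_\sigma^2\Big]+o(1).
\]
Direct expansion gives
\[
\sum_\sigma\sigma_1\cdots\sigma_d\,\omega_\sigma^2(y)=\prod_j\Big(2\sqrt2\sin\frac{\pi y_j}2+\sin\pi y_j\Big).
\]
A term containing $\sin(\pi y_j/2)$ changes sign under $y_j\mapsto y_j+2$, so it contributes zero. The average thus equals $\operatorname{Av}[\Gamma_A\prod_j\sin^2\pi y_j]$. Now $A$ changes sign under $y_1\mapsto y_1+1$, and $\Gamma(u)+\Gamma(-u)=\sqrt{u^2+4}$. Therefore the average is
\[
\frac{\operatorname{Av}\big[\sqrt{A^2+4}\,\prod_j\sin^2\pi y_j\big]}{2(1+|A|)}\ge c,
\]
by equivalence of norms on $\mathbb T$. Apply Chebyshev's inequality on a finite $\delta$-net of $\{\Gamma_A\}$ in the supremum norm. By (E1), passing from the net to all $A$ costs at most $C\delta\epsilon$. A small $\delta=\delta(d)$ gives (E3).

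\subsection*{The Centre Has Little Effect on the Blocks}
Put
\[
\mu^k=1_{W_k}\mu,\quad H=\sum_kP\mu^k,\quad \nu=1_{I^+}\mu-1_BN/G,\quad Y=P\nu,\quad Z=P\xi-P(G1_{I^+\setminus B}).
\]
Whp $\hG=H+Y+Z+P(G1_{I^+})$. Since $\|P(G1_{I^+})-G^0\|\to0$, it follows that, uniformly,
\begin{equation}\label{dec}
U=H+Y+Z+o(1)\ \text{on }I^+,\qquad \hG=H+Y+Z+o(1)\ \text{off }I^+ .
\end{equation}

If $y\in I^+$ and $x$ lies in a cell meeting a block, then $|K(x-y)|+|\nabla K(x-y)|\le CM^{-3d/4}$. By (P3), $P\xi$ and its gradient are $\preceq L^{d/2}M^{-3d/4}$ at each such $x$. There are at most $CM^d$ such cells. The embedding $W^{1,4d}\subset L^\infty$ on each of them gives
\[
\sup_{\rm blocks}|Z|=O_P\big((M^{1/4}L^{d/2}+L^d)M^{-3d/4}\big)=o_P(1).
\]

Let $b=1+\sup_{I^+}|H|+\|Z\|$ and $\bar b=bL^{d/2}$. By \eqref{dec}, whp $|U-Y|\le b$ on $I^+$. By (P3), $\|Z\|=O_P(L^{d/2})$. Also $\sup_{I^+}|H|\le C\mu(T)M^{-3d/4}$, so Lemma \ref{l1} gives $b=O_P(M^{d/4})$.

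The atom of $\nu$ at a sample in $B$ is $-U_i/(G_i\hG_i)$. At a sample in $I^+\setminus B$ it is $1/\hG_i$. Thus $\int U\,d\nu\le N(I^+\setminus B)$, and this count has mean at most $|I^+\setminus I|=o(L^d)$. So whp
\begin{equation}\label{energy}
\|Y\|^2=\int Y\,d\nu\le L^d+b\,|\nu|(I^+).
\end{equation}

Negative atoms of $\nu$ occur only in $B$, where $U_i>0$, and have size at most $U_i/G_i^2$. For a cell $J$, the sum $\sum_{J\cap B}G_i^{-2}$ has independent terms in $[0,1]$ and mean at most one. Its exponential therefore has mean at most $e^{e-1}$. By a union bound, whp this sum is at most $\log n$ in each of the $O(L^d)$ cells meeting $I^+$. Then (P1) gives
\[
[\nu^-]\le C(\|Y\|+\bar b)\log n .
\]
By (P2), $[\nu^+]\le C\|P\nu^+\|\le C(\|Y\|+[\nu^-])$, so the same bound holds for $[\nu]$. Insert $|\nu|(I^+)\le CL^{d/2}[\nu]$ in \eqref{energy}. This gives $\|Y\|\le C\bar b\log n$, and hence
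\begin{equation}\label{nu}
[\nu]\le C\bar b\log^2n .
\end{equation}
On the blocks it follows that $|Y|\le CM^{-3d/4}L^{d/2}[\nu]=O_P(M^{-d/2}L^d\log^2n)=o_P(1)$. By \eqref{dec}, whp
\begin{equation}\label{free}
|\hG-H|\le\epsilon\quad\text{on all blocks.}
\end{equation}

\subsection*{Amplification Across the Blocks}
This step is deterministic, given (E1)--(E3) and \eqref{free}. Put $z_i=1/\hG_i$ and $m_k=4^{-kd}\mu(W_k)$. Define $A_k\in\mathbb T$ by $A_{k_1+1}=0$ and
\[
A_k(x)=A_{k+1}(x)+\int\prod_j\frac{\sin\pi(y_j-x_j)}{\pi y_j}\,d\mu^k(y).
\]
Then $|A_k-A_{k+1}|\le Cm_k$.

For large $n$, all coordinates of points of $W_k$ have absolute value between $0.9\cdot4^k$ and $2.1\cdot4^k$. Let $x\in W_k$ and $y\in W_l$. If $l>k$, replacing the denominators $y_j-x_j$ of $K(y-x)$ by $y_j$ causes an error of at most $C4^{k-l}4^{-ld}$. If $l<k$, then $|K(y-x)|\le C4^{l-k}4^{-ld}$. So \eqref{free} gives, for $X_i\in W_k$,
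\begin{equation}\label{block}
\frac1{z_i}=P\mu^k(X_i)+A_{k+1}(X_i)+\delta_i,\qquad |\delta_i|\le e_k:=\epsilon+C\sum_l4^{-|l-k|}m_l .
\end{equation}

\paragraph{Size of the weights.}
Put $b_k=1+|A_{k+1}|+e_k$. Multiply \eqref{block} by $z_i$ and sum over $W_k$. Since $\sum_{W_k}z_i^2\le[\mu^k]^2$, properties (P2) and (E1) give
\[
c[\mu^k]^2\le\|P\mu^k\|^2\le Cv_k+Cb_k\sqrt{v_k}\,[\mu^k].
\]
Hence $[\mu^k]\le C\sqrt{v_k}\,b_k$ and $m_k\le C\epsilon b_k$.

Let $b_k^*=\max_l2^{-|l-k|}b_l$, so that $b_l\le b_l^*\le2^{|l-k|}b_k^*$. Then $e_l\le C\epsilon b_l^*$ and $|A_{l+1}-A_{k+1}|\le C\epsilon2^{|l-k|}b_k^*$. It follows that $b_l\le1+|A_{k+1}|+C\epsilon2^{|l-k|}b_k^*$ for every $l$. Writing $a_k=1+|A_{k+1}|$, this gives $b_k^*\le a_k+C\epsilon b_k^*$. For small $\epsilon$, therefore,
\begin{equation}\label{apriori}
e_k\le C\epsilon a_k,\qquad [\mu^k]\le C\sqrt{v_k}\,a_k,\qquad m_l\le C\epsilon2^{|l-k|}a_k .
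\end{equation}

\paragraph{Form of the weights.}
Since $K(0)=1$, equation \eqref{block} says that $z_i=\Gamma(A_{k+1}(X_i)+\delta_i+F_i)$, with $F_i$ as in Lemma \ref{l3} for $\lambda=\mu^k$. Consider
\[
\Sigma_k=\sum_{W_k}\big|z_i-\Gamma(A_{k+1}(X_i))\big| .
\]
By Lemma \ref{l3}, (E1) and \eqref{apriori}, the isolated samples contribute at most $C(\epsilon+t^{-1/2})v_ka_k$. By (E2) and the Cauchy--Schwarz inequality, the others contribute at most $C(\sqrt\epsilon\,v_k)^{1/2}[\mu^k]+C\sqrt\epsilon\,v_ka_k$. Hence $\Sigma_k\le C\epsilon^{1/(4d)}v_ka_k$.

\paragraph{Growth.}
By (E3) and the bound $|K|\le C4^{-kd}$ on $W_k$,
\[
A_k(0)-A_{k+1}(0)=\sum_{W_k}z_iK(X_i)\ge\big(c_0-C\epsilon^{1/(4d)}\big)\epsilon a_k .
\]
Now fix $\epsilon=\epsilon(d)$ so small that the earlier requirements hold, that $C\epsilon^{1/(4d)}\le c_0/2$, and that \eqref{apriori} gives $|A_k-A_{k+1}|\le a_k/2$. Then
\[
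1+A_k(0)\ge(1+c_0\epsilon/2)\big(1+A_{k+1}(0)\big).
\]
Set $\beta=\frac14\log_4(1+c_0\epsilon/2)$. There are at least $\frac14\log_4M-1$ blocks, so for large $n$ the function $A=A_{k_0}$ satisfies
\begin{equation}\label{growth}
|A|\ge cM^\beta,\qquad a_{k_0}\le2(1+|A|).
\end{equation}

\subsection*{The Wave Reaches the Centre}
It remains to show that the samples in $I^+$ cannot cancel $A$. Replace the denominators of $K$ as before, now for $x\in I^+$. By \eqref{apriori} and \eqref{growth},
\[
\sup_{I^+}|H-A|\le CL\sum_l4^{-l}m_l\le CL4^{-k_0}a_{k_0}=o(|A|).
\]
Also $\|Z\|=O_P(M^{\beta/8})=o_P(|A|)$. Hence $b/|A|\to1$ in probability. Put $u=\|U1_I\|$. Since $A$ is periodic, $\|A1_I\|\ge c|A|L^{d/2}$. So \eqref{dec} gives, whp,
\begin{equation}\label{last}
c\,\bar b\le u+\|Y\| .
\end{equation}

By Lemma \ref{l1}, $\|U\|^2=O_P(n^{1/4})$. Combining this with \eqref{shape}, (P4) and Chebyshev's inequality, whp
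\[
\hG\ge G/2\ \text{on }I,\qquad \sum_I\frac{U_i^2}{G_i^2}\le u^2+1,\qquad \sum_IG_i^{-2}\le2|I| .
\]
Thus $|\nu|(I)\le2\sum_I|U_i|/G_i^2\le CL^{d/2}(u+1)$. The shell $I^+\setminus I$ meets $O(L^{d-1/2})$ cells, so \eqref{nu} gives
\[
|\nu|(I^+\setminus I)\le CL^{d/2-1/4}\,\bar b\log^2n=o(L^{d/2}\bar b).
\]
Substituting both bounds in \eqref{energy}, and using $b\to\infty$, yields $\|Y\|^2\le C\bar b\,u+o(\bar b^2)$. Together with \eqref{last}, this forces $u\ge c\,\bar b\ge cM^\beta$.

Finally, $\hat g+g\ge g\ge cL^{-s}$ on $I$. Therefore, whp,
\[
n\|\hat f-f\|^2\ge\int_IU^2(\hat g+g)^2\ge cL^{-2s}M^{2\beta}=cM^{3\beta/2}\ge n^{\beta/(4(p+d))}.
\]
This proves Theorem \ref{t4} with $c_d=\beta/4$. \qed

\end{document}
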